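# Support Estimation with Many Overlapping Components

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of a set $S\subset[0,1]^d$, $d\ge2$, of volume bounded from below, from $n$ independent uniform observations. The set is a union of at most $K$ components. Either all components are convex bodies, in which case we put $s=2$, or all are affine images of star shaped sets with Hölder smoothness $1\le s\le2$ and a sufficiently large Hölder radius. Suppose that no point lies in more than $m$ components, and let $r=s/(s+d-1)$. If the volumes of the components sum to at most one, the minimax risk for the volume of the symmetric difference has the exact order
$$\min\{1,\ (K/n)^r+(K/n)\min(m\log m,\log K)\}.$$
Without the bound on the sum of the volumes, overlap has a polynomial price for star shaped components: when $m\le K^{1/3}$ and $n\ge Km^{2/r}$, the risk has the order $m^{1-r+o(1)}(K/n)^r$. For convex components in the plane the price is at most a power of $\log n$. The upper bounds are attained by complexity penalized excess mass estimators, for which we give no fast algorithm.

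**Mathematics Subject Classifications:** 62G05, 62C20, 52C17

**Key Words:** adaptive estimation, hypergraph containers, metric entropy, minimax lower bounds, point-line incidences.

**Short title:** Overlapping Components

## 1 Introduction

We will prove lower bounds for the estimation of a density support which is made of many pieces, together with upper bounds that show when they are sharp. Such a support arises when a system has many regimes of normal operation and the observations carry no label telling which regime produced them.

Klemelä (2004) proposed to estimate a support by minimizing a complexity penalized excess mass criterion. A main motivation was that the method needs to know neither the number nor the location of the components. His rate theorems concern one boundary fragment or one planar star shaped set, and give the rate $(\log n/n)^r$ with $r=s/(s+d-1)$. We ask how far such a guarantee can be extended, by any estimator, to $K$ components. With $n/K$ observations for each component, the natural guess is $(K/n)^r$.

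Earlier results bearing on this question fall into three groups:

1. minimax rates for one smooth or convex set,
2. rates for sets with several components of a fixed regularity,
3. combinatorial bounds for unions of $K$ sets.

For one set the minimax rate is $n^{-r}$, see Korostelev and Tsybakov (1993) and Mammen and Tsybakov (1995). Barron, Birgé and Massart (1999) construct adaptive estimators by penalization, and Brunel (2016) treats convex bodies and polytopes. Applying the classical entropy bounds to each component separately gives the upper bound $Kn^{-r}$.

Singh, Scott and Nowak (2009) estimate level sets with several connected components in the Hausdorff metric. Their regularity conditions exclude arbitrarily thin features. Our components may be arbitrarily elongated, and our lower bounds use this freedom.

Taking $K$-fold unions multiplies the Vapnik–Chervonenkis dimension by at most $CK\log K$, see Blumer, Ehrenfeucht, Haussler and Warmuth (1989). Csikós, Kupavskii and Mustafa (2018) show that this is sharp for half-spaces when $d\ge4$. These results concern worst case point sets rather than uniform samples, and our classes have infinite dimension already for $K=1$. Harms and Yoshida (2020) study the learning of functions of $K$ convex sets under product distributions.

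We will show that the guess $(K/n)^r$ is right for disjoint components and fails in two ways for overlapping ones. Suppose that at most $m$ components cover any point.

First, the components become harder to locate. When their volumes sum to at most one, this adds to the risk a term of the exact order $(K/n)\min(m\log m,\log K)$, as long as that quantity is below one. For the upper bound we count families of ellipsoids by the container method of Kleitman and Winston (1982), Balogh, Morris and Samotij (2015) and Saxton and Thomason (2015), in the form given by Campos and Samotij (2024).

Second, long star shaped components can overlap heavily while the end of each one stays uncovered. For $m\le K^{1/3}$ and $n\ge Km^{2/r}$ this multiplies the risk by $m^{1-r+o(1)}$. Our example is built on the point-line configurations of Pohoata (2026), which develop a construction of Hunter, Pohoata, Verstraëte and Zhang (2026). Planar convex components lose at most a logarithmic factor. Thus in the plane convexity and smoothness of order two, which give the same rate for one set, give polynomially different rates for unions.

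Section 2 defines the classes of supports and the estimator. Section 3 contains the theorems, Section 4 the examples behind the lower bounds, and Section 5 the proofs.

We write $\mathrm{mes}$ for Lebesgue measure, $d_1(A,S)=\mathrm{mes}(A\triangle S)$ for the loss, and $B$ for the closed unit ball of $\mathbf R^d$, $d\ge2$. Logarithms are natural. Positive constants $c,C,C_0$ may depend on $d$, on the fixed parameters $\gamma,L,\lambda,C_\alpha$ introduced below, and on $\eta$ where it appears. They never depend on $s,K,m,V$ or $n$. The relation $a\asymp b$ means $cb\le a\le Cb$.

## 2 Definition of the estimator

### 2.1 Classes of supports

Fix $0<\gamma\le\gamma_d$ and $L\ge L_d$. Here $\gamma_d\le1/(2d)$ and $L_d$ depend only on $d$, and are chosen so that the examples of Section 4 belong to our classes.

**Shapes.** For $1\le s\le2$, let $\mathcal G_s$ consist of the sets
$$\{tu:\ \|u\|=1,\ 0\le t\le h(u)\},$$
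where $h\in C^1(\mathbf R^d)$ satisfies $\gamma\le h\le1/2$ on the unit sphere, $\|\nabla h\|\le L$, and
$$\|\nabla h(x)-\nabla h(y)\|\le L\|x-y\|^{s-1}\qquad\text{for }\|x-y\|\le1.$$
These classes decrease as $s$ grows. Let $\mathcal G_{\rm conv}$ consist of the compact convex sets between $B/(2d)$ and $B/2$; for this class we put $s=2$. The letter $\mathcal G$ stands for any of these classes, and
$$\rho=\frac{d-1}{s}\ge\frac12,\qquad r=\frac1{1+\rho}=\frac{s}{s+d-1}.$$

**Components.** A component is a set $G=\mu+MG_0\subset[0,1]^d$, where $G_0\in\mathcal G$, $\mu\in\mathbf R^d$, and $M$ is an invertible matrix. By John's theorem every convex body in the cube is a component for $\mathcal G_{\rm conv}$. Ellipsoids in the cube are components for every $\mathcal G$. The *depth* of a family of sets is the largest number of its members, counted with multiplicity, that have a common point.

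**Definition 1** *For integers $1\le V\le m\le K$, the class $\mathcal S(\mathcal G;K,m,V)$ consists of the unions $S=\bigcup_jG_j$ of at most $K$ components which have depth at most $m$ and satisfy*
$$\sum_j\mathrm{mes}(G_j)\le V,\qquad \mathrm{mes}(S)\ge\gamma .$$

The sum of the volumes never exceeds the depth. Hence $V=m$ puts no restriction on the volumes, and $V=m=K$ allows arbitrary overlap. The case $m=1$ is that of disconnected components.

Let $X_1,\dots,X_n$, $n\ge2$, be independent and uniform on $S$, with empirical measure $P_n$. The minimax risk is
$$R_n(\mathcal G;K,m,V)=\inf_{\hat A}\ \sup_{S\in\mathcal S(\mathcal G;K,m,V)}E_S\,d_1(\hat A,S).$$
Put $\ell(K,m)=\min\{m\log m,\log K\}$ and
$$\psi_n(\mathcal G;K,m,V)=\min\Big\{1,\ V^{1-r}\Big(\frac Kn\Big)^r+\frac{K\,\ell(K,m)}n\Big\}.$$

### 2.2 Penalized excess mass estimator

**Collection of sets.** Consider the indices $i=(\mathcal G;K,m,V)$ with $K\le n$, where $\mathcal G$ is $\mathcal G_{\rm conv}$ or a class $\mathcal G_s$ with $s-1$ a multiple of $1/\lceil\log n\rceil$. Let $\varepsilon_i=C_0\psi_n(i)$, where $C_0\ge1$ is sufficiently large. Let $\mathbb A_i$ be a smallest $\varepsilon_i$-net of $\mathcal S(i)$ for $d_1$, made of Borel subsets of the cube.

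**The estimator.** Fix $0<\lambda<1$ and $C_\alpha\ge2/(1-\lambda)$. With the excess mass functional $\Gamma_n(A)=-P_n(A)+\lambda\,\mathrm{mes}(A)$, define
$$(\hat\imath,\hat A_n)=\mathop{\rm argmin}_{i,\ A\in\mathbb A_i}\ \{\Gamma_n(A)+C_\alpha\varepsilon_i\}.\tag{1}$$
The minimum is over a finite set, and ties are broken in a fixed order. Unlike for the tree estimators of Klemelä (2004), we know no fast way to compute it.

## 3 Rates of convergence

### 3.1 An upper bound

**Theorem 1** *For all $\mathcal G$, all $1\le V\le m\le K$ and all $n\ge2$, the estimator (1) satisfies*
$$\sup_{S\in\mathcal S(\mathcal G;K,m,V)}E_S\,d_1(\hat A_n,S)\le C\,\psi_n(\mathcal G;K,m,V).$$

**Remark 1.** The estimator uses no knowledge of $s,K,m,V$, or of whether the components are convex.

### 3.2 Components of total volume at most one

**Theorem 2** *For all $\mathcal G$, all $1\le m\le K$ and all $n\ge2$,*
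$$R_n(\mathcal G;K,m,1)\asymp\min\Big\{1,\ \Big(\frac Kn\Big)^r+\frac Kn\min(m\log m,\log K)\Big\}.$$

**Remark 2.** Uniformly consistent estimation over these classes is possible if and only if $n/[K(1+\ell(K,m))]\to\infty$. For bounded depth the condition is $n/K\to\infty$. The full factor $\log K$ is needed as soon as $m$ has the order $\log K/\log\log K$. The last term in the rate dominates when $n/K\le\ell(K,m)^{1/(1-r)}$.

### 3.3 Components of large total volume

The factor $V^{1-r}$ in Theorem 1 may look wasteful, since the union has volume at most one. For star shaped components it is necessary.

**Theorem 3** *Let $1\le s\le2$ and $\eta>0$. If $V^{1+\eta}\le m\le K$ and $V^{3+\eta}\le K$, then for all $n\ge2$,*
$$R_n(\mathcal G_s;K,m,V)\ge c\min\Big\{V^{1-r}\Big(\frac Kn\Big)^r,\ V^{-1-\eta}\Big\}.$$

**Corollary 4** *Let $1\le s\le2$ and $\eta>0$. If $m\le K^{1/3}$ and $n\ge Km^{2/r}$, then*
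$$c\,m^{1-r-\eta}(K/n)^r\le R_n(\mathcal G_s;K,m,m)\le C\,m^{1-r}(K/n)^r .$$
*In particular, for $n\ge K^{1+2/(3r)}$,*
$$R_n(\mathcal G_s;K,K,K)\ge c\,K^{(1-r)/3-\eta}(K/n)^r.$$

In the plane we can also limit the price of arbitrary overlap.

**Theorem 5** *Let $d=2$, $K\le n$ and $1\le s\le2$. Then*
$$R_n(\mathcal G_{\rm conv};K,K,K)\le C(K/n)^{2/3}(\log n)^{4/3},$$
$$R_n(\mathcal G_s;K,K,K)\le CK^{(1-r)/2}(K/n)^r .$$

**Remark 3.** Take $d=s=2$ and $K=\lfloor\sqrt n\rfloor$. For disjoint components, convex or smooth, the rate is $n^{-1/3}$. For overlapping convex components it is the same up to a logarithmic factor. For overlapping smooth components the minimax risk lies between $cn^{-5/18-\eta}$ and $Cn^{-1/4}$. We have not closed this last gap, nor determined the rate for unrestricted unions of convex bodies when $d\ge3$.

## 4 Examples

### 4.1 Perturbed shapes

We use two smooth radial functions $h_0$. The *round* one is $h_0=1/4$. The *flat* one is a fixed function with values in $[1/4,2/5]$ on the sphere and with $h_0(u)=1/(4u_1)$ when $u_1\ge4/5$. Its shape has a face in the hyperplane $\xi_1=1/4$.

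Let $0<\Delta\le1$. Choose at least $c\Delta^{1-d}$ disjoint balls of radius $\Delta/10$, centered at points $u_l$ of the sphere and contained in $\{\xi_1\ge4/5\}$. Let $\phi\ge0$ be a fixed nonzero smooth function supported in $B$ and positive at the origin. Put
$$h_\omega(x)=h_0(x)+c\Delta^s\sum_l\omega_l\,\phi\big(10(x-u_l)/\Delta\big),\qquad\omega_l\in\{0,1\}.$$
The gradient of the perturbation is $O(c\Delta^{s-1})$ and its Hessian is $O(c\Delta^{s-2})$. So for small $c$ and large $L_d$ every $h_\omega$ defines a member of $\mathcal G_s$. In the round case with $s=2$ the perturbation is small in $C^2$, so the shapes also belong to $\mathcal G_{\rm conv}$.

Setting $\omega_l=1$ adds a *piece* $D_l\subset B/2$ to the shape. The pieces are disjoint, and
$$\mathrm{mes}(D_l)\le\Delta^{s+d-1},\qquad\sum_l\mathrm{mes}(D_l)\ge c\Delta^s.\tag{2}$$
In the flat case they lie in the slab $|\xi_1-1/4|\le\Delta^s$.

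### 4.2 Crossing needles

Let $J$ be an integer and $t=1/(16J)$. For $1\le j\le J$ and $b\in[0,1]$ define the *needle*
$$E_j(b)=\{(\xi_1,\ j\xi_1/J+b+t\xi_2,\ \xi_3,\dots,\xi_d):\ \xi\in B/2\}\subset(-2,2)^d.$$
It is an ellipsoid of volume $u=t\,\mathrm{mes}(B/2)$. A set *half covers* a needle if it contains at least half of its volume. Let $b_1,\dots,b_J$ be independent and uniform on $[0,1]$, and write $E_j=E_j(b_j)$.

**Lemma 6** *If $J$ is large enough and $J\le m^{m/4}$, then with probability at least $1/2$ the following all hold.*

*(a) The family $E_1,\dots,E_J$ has depth at most $m$.*

*(b) $\sum_{i<j}\mathrm{mes}(E_i\cap E_j)\le Ju/8$.*

*(c) A new needle with uniformly chosen $(j,b)$ is half covered by $\bigcup_iE_i$ with conditional probability at most $J^{-1/2}$.*

*Proof.* (a) Take a grid of step $t$ in the first two coordinates. If a point lies in $m+1$ needles, the nearest grid point is within vertical distance $3t/2$ of their central lines. This happens for some grid point with probability at most
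$$CJ^2\binom J{m+1}(3t)^{m+1}\le C\,m^{m/2}/m!\,.$$
The bound is small, since a large $J$ forces a large $m$.

(b) A fixed point lies in $E_j$ with probability at most $t$. The sum therefore has mean at most $J^2ut/2=Ju/32$, and (b) fails with probability at most $1/4$.

(c) We use a second moment computation in the manner of Córdoba (1977). Fix a needle $E=E_j(b)$. The variables $Y_i=\mathrm{mes}(E\cap E_i)/u$ are independent, with means at most $t$. Two planar strips of vertical width $t$ whose slopes differ by $|i-j|/J$ meet in area $t^2J/|i-j|$. Hence $Y_i\le C/(1+|i-j|)$, so $\sum_iY_i$ has mean at most $1/16$ and variance at most $CJ^{-1}\log J$. By Chebyshev's inequality $E$ is half covered with probability at most $CJ^{-1}\log J$. Averaging over $(j,b)$ and using Markov's inequality, (c) fails with probability at most $CJ^{-1/2}\log J$. □

### 4.3 Needles with free ends

The next lemma is the construction of Pohoata (2026). We include the proof because we also need the number of slopes.

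**Lemma 7** *There are arbitrarily large integers $D$ with the following property, in which the constants depend on $D$. Let $H\ge1$ and $\delta=(6H^2)^{-D}$. There are $Q\asymp H^{3D-2}$ pairs $(x_i,\varphi_i)$, where $|x_i|\le1$ and $\varphi_i$ is an affine function with $|\varphi_i(0)|\le2$ and $|\varphi_i'|\le2$, such that*
$$|\varphi_i(x_i)-\varphi_j(x_i)|\ge6\delta\qquad\text{for }i\ne j.\tag{3}$$
*The functions $\varphi_i$ have at most $CH^D$ different slopes.*

*Proof.* Take a totally real number field of degree $D$ inside $\mathbf R$, such as $\mathbf Q(\cos(2\pi/p))$ for a large prime $p$. Its integers form a lattice of rank $D$ under the $D$ embeddings, and those of trace zero form a sublattice of rank $D-1$. Let $z$ range over the integers with all conjugates in $[-H,H]$. Let $a$ range over the integers of trace zero with all conjugates in $[-H^2,H^2]$. There are $\asymp H^D$ values of $z$ and $\asymp H^{2D-2}$ values of $a$. For $i=(z,a)$ put
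$$x_i=z/H,\qquad\varphi_i(x)=2zx/H+(a-z^2)/H^2 .$$
For $j=(z',a')$ we get $H^2[\varphi_i(x_i)-\varphi_j(x_i)]=(z-z')^2+a-a'$. If this vanishes, taking traces gives $z=z'$, and then $a=a'$. Otherwise it is a nonzero algebraic integer whose conjugates are at most $6H^2$ in absolute value. Its norm is a nonzero rational integer, so its absolute value is at least $(6H^2)^{1-D}$. □

Define affine maps with Jacobian $\delta$ by
$$T_i(\xi)=(x,\ \varphi_i(x)+\delta\xi_2,\ \xi_3,\dots,\xi_d),\qquad x=x_i+\xi_1-1/4.\tag{4}$$
Write $(x,y)$ for the first two coordinates. The set $T_i(B/2)$ lies in $(-6,6)^d$ and in the strip $|y-\varphi_i(x)|\le\delta/2$. By (3), parallel strips are disjoint. Hence the sets $T_i(B/2)$ have depth at most $CH^D$.

Now apply $T_i$ to the flat shapes of Section 4.1, with $\Delta^s\le\delta$. On a piece $T_i(D_l)$ we have $|x-x_i|\le\delta$. So for $j\ne i$,
$$|y-\varphi_j(x)|\ge6\delta-4\delta-\delta/2>\delta/2.\tag{5}$$
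Thus no piece of one component meets any other component.

## 5 Proofs

Section 5.1 reduces the upper bounds to entropy bounds. These are proved in Section 5.3, with the help of a counting result from Section 5.2. Section 5.4 completes the proofs.

### 5.1 Oracle inequality

**Lemma 8** *Let $\hat A_n$ be defined by (1) from any finitely many pairs $(\mathbb A_i,\varepsilon_i)$ with $\log\#\mathbb A_i\le n\varepsilon_i$. Put $\Sigma=\sum_ie^{-n\varepsilon_i}$. If $S\subset[0,1]^d$ and $\mathrm{mes}(S)\ge\gamma$, then*
$$E_S\,d_1(\hat A_n,S)\le C\Big[\min_{i,\,A\in\mathbb A_i}\{d_1(A,S)+\varepsilon_i\}+\frac{\log(1+\Sigma)}n\Big].$$

*Proof.* Let $\theta=1-\lambda$, so that $1-e^{-\theta}\ge\theta(1+\lambda)/2$. The density is at least one on $S$, and so
$$E\exp\{-\theta nP_n(S\setminus A)\}\le\exp\{-\theta n\tfrac{1+\lambda}2\mathrm{mes}(S\setminus A)\}.$$
Therefore the variable
$$Z=\max_{i,\,A\in\mathbb A_i}\{\tfrac{1+\lambda}2\mathrm{mes}(S\setminus A)-P_n(S\setminus A)-2\varepsilon_i/\theta\}$$
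satisfies $Ee^{\theta nZ}\le\Sigma$, whence $EZ\le\log(1+\Sigma)/(\theta n)$. We have
$$\Gamma_n(A)-\Gamma_n(S)=P_n(S\setminus A)-\lambda\,\mathrm{mes}(S\setminus A)+\lambda\,\mathrm{mes}(A\setminus S).$$
For $A\in\mathbb A_i$ it follows that
$$\Gamma_n(A)+C_\alpha\varepsilon_i-\Gamma_n(S)\ge\min\{\lambda,\theta/2\}\,d_1(A,S)-Z.$$
The left side is smallest at $(\hat\imath,\hat A_n)$. At a fixed $(i,A)$ its mean is at most $d_1(A,S)/\gamma+C_\alpha\varepsilon_i$. □

### 5.2 Counting families of ellipsoids

Write $2E$ for the dilation of an ellipsoid $E$ about its center. Call $E$ and $E'$ *close* if $E\subset2E'$ and $E'\subset2E$. This relation is affinely invariant. For $0<w\le1$, let $\mathcal E_w$ be a maximal family of ellipsoids of volume $w$ in the cube, no two of which are close.

**Lemma 9** *We have $\#\mathcal E_w\le(2/w)^C$. There is $\beta=\beta(d)>0$ such that for every $E\in\mathcal E_w$ and every nonempty $\mathcal D\subset\mathcal E_w$,*
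$$\frac1{\#\mathcal D}\sum_{E'\in\mathcal D}\mathrm{mes}(E\cap E')\le Cw\,(\#\mathcal D)^{-\beta}.$$

*Proof.* An ellipsoid in $RB$ with the volume of $B$ has the form $x+MB$, where $M$ is positive definite, $\det M=1$, and $\|x\|,\|M\|\le R$. The eigenvalues of $M$ are at least $R^{1-d}$. So two such ellipsoids are close if $\|x-x'\|+\|M-M'\|\le R^{1-d}$. A family of them without close pairs thus has at most $(CR^d)^{d+d^2}$ members. Rescaling the cube gives the first claim.

Suppose that $\mathrm{mes}(E\cap E')\ge tw$, and map $E$ affinely onto $B$. The shortest semiaxis of the image of $E'$ is at least $ct$, so the longest is at most $Ct^{1-d}$. The image meets $B$, and hence lies in $Ct^{1-d}B$. So there are at most $Ct^{-\kappa}$ such $E'$ in $\mathcal E_w$, for some $\kappa=\kappa(d)$. The average in the lemma is at most $w(t+Ct^{-\kappa}/\#\mathcal D)$. Take $t=(\#\mathcal D)^{-1/(\kappa+1)}$. □

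Call a multiset of ellipsoids *admissible* if its depth is at most $m$. We first show that a sparse random selection from any large family is rarely admissible.

Put $k=m+1$ and let $b=b(d)\ge1$ be a large constant. Consider $\mathcal C\subset\mathcal E_w$ with
$$N=\#\mathcal C,\qquad\Lambda=Nw\ge2^{bk},\qquad v=\Lambda^{-1/(bk)}\le1/2,\qquad p=v/\Lambda.\tag{6}$$
Let $\xi_{i,E}$, for $1\le i\le k$ and $E\in\mathcal C$, be independent Bernoulli variables with mean $p$. Let $\Xi$ be the multiset in which $E$ has multiplicity $\sum_i\xi_{i,E}$.

**Lemma 10** *Under (6), $P(\Xi\text{ is admissible})\le\exp\{-v/(16kw)\}$.*

*Proof.* We use the inequality of Janson (1990) with weights. Let $Y=\sum_ea_e\xi_e$, where $a_e\ge0$ and $\xi_e$ is the product of the variables in a set $e$. Then
$$P(Y=0)\le\exp\{-(EY)^2/(2W)\},\qquad W=\sum_{e\cap f\ne\emptyset}a_ea_fE\xi_e\xi_f.\tag{7}$$
To see this, let $Y_e$ be the sum of the terms that share a variable with $e$. The inequality of Harris gives $E(e^{-tY}\mid\xi_e=1)\ge\{1-tE(Y_e\mid\xi_e=1)\}Ee^{-tY}$ for $t\ge0$. Multiplying by $a_eE\xi_e$ and summing, we get $-(\log Ee^{-tY})'\ge EY-tW$. Integration up to $t=EY/W$ gives (7).

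Define
$$F(x)=p\,\#\{E\in\mathcal C:x\in E\},\qquad F(x,y)=p\,\#\{E\in\mathcal C:x,y\in E\}.$$
Their integrals are $v$ and $vw$. Let $U=\{x:F(x)\ge v/2\}\subset[0,1]^d$, and
$$Y=\int_UF(x)^{1-k}\prod_{i=1}^k\Big(\sum_{E\ni x}\xi_{i,E}\Big)dx .$$
If $\Xi$ is admissible, then $Y=0$. Also $EY=\int_UF\ge v/2$.

In the sum defining $W$, fix the points $x,y$ and an index $i$. Equal ellipsoids contribute $F(x,y)$ and unequal ones at most $F(x)F(y)$, and at least one index must have equal ellipsoids. Put $z=F(x,y)/(F(x)F(y))$, which is at most $2/v$ on $U\times U$. Then
$$W\le\int_U\!\int_UF(x)F(y)\{(1+z)^k-1\}\,dx\,dy\le kvw+\Big(\frac3v\Big)^k\int_U\!\int_U\frac{F(x,y)^2}{F(x)F(y)}\,dx\,dy .$$
By symmetry and the inequality of the means, the last integral is at most
$$\int_U\int\{F(x,y)/F(x)\}^2\,dy\,dx.$$
The inner integral is the mean of $\mathrm{mes}(E\cap E')$ over ordered pairs of members of $\mathcal C$ that contain $x$. For $x\in U$ there are at least $\Lambda/2$ such members. Lemma 9 now gives
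$$W\le kvw+C(3/v)^kv^{\beta bk}w\le2kvw,$$
when $b$ is large enough, because $v\le1/2$. Apply (7). □

**Lemma 11** *If $Kw\le1$, the number of admissible subsets of $\mathcal E_w$ with at most $K$ members is at most*
$$\exp\Big(CK\min\Big\{m\log\frac{2m}{Kw},\ \log\frac2w\Big\}\Big).$$

*Proof.* The bound with $\log(2/w)$ follows from Lemma 9. For the other bound we repeatedly shrink the family of available ellipsoids. A single step adapts the proof of Theorem B of Campos and Samotij (2024). Their Proposition 2.2 can be stated as follows. If a decreasing event $\Omega$ of independent Bernoulli($p$) variables $\xi_j$ has probability $q>0$, then
$$\log\frac1q\le\log\frac1{1-p}\ \sum_j\Big(1-\frac{P(\Omega\mid\xi_j=1)}q\Big).\tag{8}$$

*One step.* Let $\mathcal C$ satisfy (6). For a multiset $\mathcal T$, let $q(\mathcal T)$ be the probability that the multiset sum $\mathcal T+\Xi$ is admissible. If $\mathcal T$ is admissible, then
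$$e^{-2kv/w}\le P(\Xi=\emptyset)\le q(\mathcal T)\le e^{-v/(16kw)}.\tag{9}$$
Adding a copy of $E$ is at least as restrictive as conditioning on $\xi_{i,E}=1$. Also $kN\log(1/(1-p))\le2kv/w$. So (8) and (9) give
$$\frac1N\sum_{E\in\mathcal C}\frac{q(\mathcal T+E)}{q(\mathcal T)}\le1-2\delta,\qquad\delta=\frac1{64k^2}.$$
By Markov's inequality the family
$$\mathcal C(\mathcal T)=\{E\in\mathcal C:\ q(\mathcal T+E)>(1-\delta)q(\mathcal T)\}$$
has at most $(1-\delta)N$ members.

Given an admissible set $\mathcal I\subset\mathcal C$, choose a largest $\mathcal T\subset\mathcal I$ with $q(\mathcal T)\le(1-\delta)^{\#\mathcal T}$. The empty set satisfies this condition. By maximality, $\mathcal I\setminus\mathcal T\subset\mathcal C(\mathcal T)$. By (9), $\#\mathcal T\le t=128k^3v/w$.

The number of subsets of $\mathcal C$ with at most $t$ members is at most $p^{-t}(1+p)^N$. Since $1/p\le\Lambda^2$, its logarithm is at most
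$$Ck^3w^{-1}v\log\Lambda\le Ck^4w^{-1}\Lambda^{-1/(2bk)}.\tag{10}$$
Let $\Phi(\mathcal C)$ be the logarithm of the number of admissible subsets of $\mathcal C$ with at most $K$ members. We have shown that $\Phi(\mathcal C)$ exceeds $\max_{\mathcal T}\Phi(\mathcal C(\mathcal T))$ by at most (10).

*Iteration.* Start from $\mathcal E_w$, and pass to a maximizing $\mathcal C(\mathcal T)$ as long as
$$\Lambda\ge\Lambda_0=\big(k^7/(Kw)\big)^{2bk}.$$
Each step multiplies $\Lambda$ by at most $1-\delta$. So the terms (10) sum to at most
$$Ck^4w^{-1}\Lambda_0^{-1/(2bk)}\sum_{j\ge0}(1-\delta)^{j/(2bk)}\le Ck^7w^{-1}\Lambda_0^{-1/(2bk)}=CK.$$
The final family has fewer than $\Lambda_0/w$ members. For it,
$$\Phi\le K\log\frac{e\Lambda_0}{Kw}\le CKm\log\frac{2m}{Kw}.\qquad\square$$

### 5.3 Bounds for the entropy

A shape with radial function $h$ equals $\{g\le1\}$, where $g(x)=\|x\|/h(x/\|x\|)$ is its gauge. In each class $\mathcal G$ the gauges are positively homogeneous and have Lipschitz constant at most $C$. On a fixed ball they admit a uniform $\tau$-net of cardinality $\exp(C\tau^{-\rho})$, for $0<\tau\le1$. This is due to Bronshtein (1976) for $\mathcal G_{\rm conv}$ and to Kolmogorov and Tikhomirov (1959) for $\mathcal G_s$.

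The constant is uniform in $s\in[1,2]$. Indeed, in a chart of the sphere, round $h$ to multiples of $\tau$ on a grid of step $\tau^{1/s}$. Second differences along grid lines are $O(\tau)$, so all but $2^{d-1}$ rounded values have $O(1)$ possibilities given the earlier ones. Multilinear interpolation has error $O(\tau)$.

For a component $G=\mu+MG_0$ write $G^\tau=\mu+(1+\tau)MG_0$.

**Lemma 12** *Let $0<\tau\le\varepsilon\le1$. There is a family $\mathbb A$ with*
$$\log\#\mathbb A\le CK\{\tau^{-\rho}+\ell(K,m)\}$$
*such that for every union $S=\bigcup_jG_j$ of at most $K$ components of depth at most $m$, some $A\in\mathbb A$ satisfies*
$$d_1(A,S)\le C\varepsilon+\mathrm{mes}\Big(\bigcup_jG_j^\tau\setminus S\Big).$$

*Proof.* Let $w=\varepsilon/K$. Discard the components whose inner ellipsoid $\mu+\gamma MB$ has volume less than $2^dw$. Their total volume is at most $\gamma^{-d}\varepsilon$. We describe the others in three stages.

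*Location.* Choose $t\le\gamma/2$ so that $E=\mu+tMB$ has volume $w$. Choose $E'=\mu'+M'B\in\mathcal E_w$ close to $E$, with $M'$ positive definite. Then $E'\subset2E\subset G$, so the ellipsoids $E'$ form an admissible multiset. Lemma 11 counts the underlying sets, and there are at most $2^K$ choices of multiplicities.

*Size.* Let $a\ge0$ be the integer with $2^a\le1/t<2^{a+1}$. Then $2^{ad}\le\gamma^{-d}\mathrm{mes}(G)/w$. The volumes sum to at most $m$, so concavity of the logarithm gives $\sum_ja_j\le CK\log(2m/\varepsilon)$. The number of such sequences $(a_j)$ is at most $\exp\{CK\log(2m/\varepsilon)\}$.

*Shape.* Use the coordinates $\xi=(2^aM')^{-1}(x-\mu')$. Since $E$ and $E'$ are close, $G$ becomes $\{g(U^{-1}(\xi-y))\le1\}\subset4B$, with $\|y\|\le2$, $\|U\|\le4$ and $\|U^{-1}\|\le2$. On $4B$ the functions $g(U^{-1}(\cdot-y))$ have a uniform $\tau/2$-net of cardinality $\exp(C\tau^{-\rho})$. If $\tilde g$ is the nearest member of the net, then $\tilde G=\{\xi\in4B:\tilde g\le1+\tau/2\}$ lies between $G$ and $G^\tau$.

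Let $A$ be the union of the sets $\tilde G$, intersected with the cube. It satisfies the stated bound on $d_1(A,S)$. The logarithm of the number of possible sets $A$ is at most
$$CK\big[\tau^{-\rho}+\min\{m\log(2m/\varepsilon),\log(2K/\varepsilon)\}\big].$$
To finish, use $m\log\varepsilon^{-1/2}\le m\log m+\varepsilon^{-1/2}$ and $\varepsilon^{-1/2}\le\tau^{-\rho}$. □

The next two lemmas concern the plane.

**Lemma 13** *Let $d=2$ and $0<\tau\le1$. Any $K$ components satisfy*
$$\mathrm{mes}\Big(\bigcup_jG_j^\tau\setminus\bigcup_jG_j\Big)\le C\tau\sqrt K.$$

*Proof.* Let $a\ge b$ be the semiaxes of $MB$. Then $a\le C$. The components with $ab\le K^{-1/2}$ contribute at most $C\tau\sqrt K$.

For the others, round $a$ and $b$ to powers of two, and round the direction of the long axis with precision $b/a$. This gives a matrix $M_0$ with $\|M_0^{-1}M\|\le C$ and $\|M^{-1}M_0\|\le C$. The number of matrices $M_0$ is at most $C\sum a/b\le C\sqrt K$, where the sum is over dyadic $b\le a\le C$ with $ab\ge cK^{-1/2}$. It suffices to show that each $M_0$ contributes at most $C\tau$.

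Tile the plane by translates of $M_0[0,c)^2$, and group the components by the tile that contains $\mu$. For small $c$ an occupied tile lies inside a component, and hence in the unit square. The union $U$ of its group has at most $C$ times its area.

Let $z$ be a fixed point of the tile. For small $c$ and $x\in G^\tau$, the Lipschitz property of the gauge gives
$$g\big(M^{-1}\{x-\mu+2\tau(z-\mu)\}\big)\le1+2\tau.$$
By homogeneity this says that $G^\tau\subset z+(1+2\tau)(G-z)$. So the group contributes at most $\{(1+2\tau)^2-1\}\mathrm{mes}(U)$. Sum over the tiles. □

**Lemma 14** *For $0<\varepsilon\le1$, the unions of at most $K$ convex bodies in $[0,1]^2$ have a $C\varepsilon$-net of cardinality at most $\exp\{CK\varepsilon^{-1/2}\log^2(2K/\varepsilon)\}$.*

*Proof.* Write a body as $\{(x,y):a\le x\le b,\ l(x)\le y\le u(x)\}$. Take the maximal dyadic intervals $I$ of length $|I|\ge\varepsilon/K$ whose concentric triple $3I$ lies in $[a,b]$. There are at most $C\log(2K/\varepsilon)$ of them. They cover $[a,b]$ except for length $C\varepsilon/K$, and we discard the part of the body over the uncovered set.

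Let $w=\max_{3I}(u-l)$. By concavity, $u-l\ge w/3$ on $I$. Let $\varphi$ be the affine function that agrees with $u$ at the ends of $3I$. Then $u-\varphi$ is concave with values in $[0,w]$ on $3I$, so it is $w/|I|$-Lipschitz on $I$.

Bounded Lipschitz concave functions on $[0,1]$ have uniform $\varepsilon$-entropy $O(\varepsilon^{-1/2})$ (Bronshtein, 1976). We need $C\log(2K/\varepsilon)$ further bits to specify $I$, the function $\varphi$ within $\varepsilon/K$, and $\max(w,1/K)$ within a factor two. This description yields $\tilde u$ with
$$u\le\tilde u\le u+C\varepsilon(u-l)+C\varepsilon/K\qquad\text{on }I.$$
Treat $l$ in the same way.

On a vertical line, each retained chord has grown to at most its concentric $(1+C\varepsilon)$-dilate, extended by $C\varepsilon/K$. The dilate of a chord lies in the dilate of the connected component of the union of chords that contains it. So the union gains length at most $C\varepsilon$ on each line. The discarded area is also at most $C\varepsilon$. □

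### 5.4 Finishing the proofs

**Proof of Theorem 1.** We first check that $\log\#\mathbb A_i\le n\varepsilon_i$. If $\psi_n(i)=1$, a single set is a net. Otherwise apply Lemma 12 with $\varepsilon=\psi_n(i)$ and $\tau=\varepsilon/V$. We have
$$\sum_j\mathrm{mes}(G_j^\tau\setminus G_j)\le C\varepsilon,\qquad K\tau^{-\rho}\le n\varepsilon,\qquad K\ell(K,m)\le n\varepsilon.$$
So the claim holds for large $C_0$.

There are at most $Cn^3\log n$ indices, and $n\varepsilon_i\ge n^{1/3}$. Hence $\Sigma\le C$, and Lemma 8 proves the theorem for the indexed classes. Rounding $s$ down to the grid enlarges the class and lowers $r$ by at most $1/\log n$. Since $nV/K\le n$, this multiplies $\psi_n$ by at most $e$. For $K>n$ the bound is trivial. □

**Proof of Theorem 5.** Apply Lemma 8 to a single net. For $\mathcal G_{\rm conv}$ use Lemma 14 with $\varepsilon=(Kn^{-1}\log^2n)^{2/3}$. For $\mathcal G_s$ use Lemmas 12 and 13 with $\varepsilon=K^{(1-r)/2}(K/n)^r$ and $\tau=\varepsilon/\sqrt K$, noting that $\log K\le C\tau^{-\rho}$. In both cases we may assume $\varepsilon\le1$, and we get a $C\varepsilon$-net of cardinality at most $e^{Cn\varepsilon}$. □

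For the lower bounds we use Assouad's argument in the following form. Suppose that a class contains all unions of a set $S_0$, $\mathrm{mes}(S_0)\ge\gamma$, with subfamilies of finitely many pieces $D_l$. Suppose that the pieces are disjoint from each other and from $S_0$, and have volumes at most $1/n$. Then
$$\text{the minimax risk is at least }\ \tfrac12e^{-1/\gamma}\sum_l\mathrm{mes}(D_l).\tag{11}$$
Indeed, if $S\subset S'$ differ by one piece, the two laws of the sample satisfy
$$\int\min(dP_S,dP_{S'})=\{\mathrm{mes}(S)/\mathrm{mes}(S')\}^n\ge e^{-1/\gamma}.$$
The two losses on that piece add up to its volume. Averaging over the subfamilies gives (11).

Let $B_0$ be a fixed ball of radius $1/5$ in the part $x_d>1/2$ of the cube. We take $\gamma_d\le\mathrm{mes}(B_0)$.

**Proof of Theorem 2.** The upper bound is Theorem 1. We prove the two terms of the lower bound separately.

*The first term.* We may assume $K\le n$. Map $B/2$ into $K$ disjoint slabs of the cube, each time with Jacobian $1/(2K)$. Use the round shapes of Section 4.1 with $\Delta^{s+d-1}=K/n$. The union has volume at least $\gamma$ when $\gamma_d$ is small. By (2) and (11),
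$$R_n(\mathcal G;K,1,1)\ge c\min\{1,(K/n)^r\}.\tag{12}$$

*The second term.* Write $\ell=\ell(K,m)$. If $\ell$ is below a large constant, (12) suffices. Otherwise Lemma 6 applies with $J=\lfloor e^{\ell/4}\rfloor\le K^{1/4}$.

Take $\lfloor(K-1)/J\rfloor$ independent configurations, each conditioned on (a), (b) and (c). Map their boxes $(-2,2)^d$ affinely onto disjoint congruent slabs in the part $x_d<1/2$ of the cube, of total volume $\varepsilon\le1/2$. Let $S$ be the union of $B_0$ and all the needles. This defines a prior on $\mathcal S(\mathcal G;K,m,1)$. There are $N\ge K/4$ needles, and their common volume $u'$ satisfies $Nu'\asymp\varepsilon$.

Fix a possible support $S'$. If fewer than $N/2$ needles of $S$ are half covered by $S'$, then (b) gives
$$\mathrm{mes}(S\setminus S')\ge Nu'/4-Nu'/8=Nu'/8.$$
Before conditioning, the needles are half covered by $S'$ independently. By property (c) of $S'$, these probabilities sum to at most $NJ^{-1/2}$. Conditioning multiplies probabilities by at most $2^N$. So for large $J$,
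$$P\{d_1(S,S')<Nu'/8\}\le2^N(2eJ^{-1/2})^{N/2}\le J^{-N/8}.$$
By the triangle inequality, every open $d_1$-ball of radius $Nu'/16$ has prior mass at most $J^{-N/8}$.

As in Yang and Barron (1999), we bound the mutual information between $S$ and the sample by the divergence from a fixed law. The uniform law on the union of $B_0$ and the slabs gives the bound $n\log(1+\varepsilon/\gamma)\le n\varepsilon/\gamma$. Fano's inequality then shows that every estimator satisfies
$$P\{d_1(\hat A,S)<Nu'/16\}\le\frac{n\varepsilon/\gamma+\log2}{(N/8)\log J}.$$
For $\varepsilon=\min\{1/2,\ \gamma N\log J/(32n)\}$ the right side is at most $1/2$. So the risk is at least $c\varepsilon\ge c\min\{1,K\ell/n\}$. □

**Proof of Theorem 3.** For bounded $V$ the claim follows from (12), so let $V$ be large. In Lemma 7 take $D>2$ with $4/(D-2)\le\eta$, and take $H=c_1V^{1/(D-2)}\ge1$ with a small constant $c_1$. Then
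$$Q\le\tfrac12V^{3+\eta}\le K/2,\qquad CH^D\le V^{1+\eta}\le m,\qquad cV\le Q\delta\le V/4.$$

Make $\lfloor(K-1)/Q\rfloor$ copies of the configuration (4), with flat shapes. Map their boxes $(-6,6)^d$ affinely onto disjoint congruent slabs that fill the part $x_d<1/2$ of the cube up to a null set. Add $B_0$.

Between $K/4$ and $K-1$ flat shapes are used. The common Jacobian $\kappa$ of their maps satisfies $cV/K\le\kappa\le V/(2K)$. For every choice of pieces the depth is at most $m$, and the volumes sum to at most $V/2+1/2\le V$. So all these supports belong to $\mathcal S(\mathcal G_s;K,m,V)$.

Choose $\Delta^s=\min\{(K/(nV))^r,\delta\}$. By (5), the pieces are disjoint from each other and from the unperturbed support. By (2), each has volume at most $\kappa\Delta^{s+d-1}\le1/n$, and their total volume is at least $cV\Delta^s$. Now (11) gives the lower bound
$$c\min\{V^{1-r}(K/n)^r,\ V\delta\}.$$
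Finally, $V\delta\asymp V^{-1-4/(D-2)}\ge V^{-1-\eta}$. □

**Proof of Corollary 4.** The assumption on $n$ gives $(K/n)^{1-r}\le m^{-2\rho}\le1/m$. Hence $K\ell(K,m)/n\le(K/n)^r\log m$, and the upper bound follows from Theorem 1.

For the lower bound apply Theorem 3 with $V=\lfloor m^{1/(1+\eta)}\rfloor$. We have $V^{3+\eta}\le m^3\le K$. Also $V^{2+\eta}\le m^2\le(n/K)^r$, so the first term of the minimum is the smaller one. Moreover $V^{1-r}\ge cm^{1-r-\eta}$. The last claim follows by taking $m=\lfloor K^{1/3}\rfloor$. □
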